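# Finite-Dimensional Models for the Wasserstein KL Divergence and the Maximality of the Gaussian Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-dimensional statistical models that are autoparallel for the $e_1$-connection of the Otto metric. They play the role of exponential families for the Wasserstein Kullback–Leibler divergence (WKL divergence), and the Gaussian manifold is the basic example. Classical exponential families exist in every dimension. In contrast, we prove that a real-analytic $e_1$-autoparallel model on a complete $n$-dimensional Riemannian manifold has dimension at most $\max\{3n,\,n(n+3)/2\}$. The bound is sharp for every $n$. For $n\ge4$ it is the dimension of the Gaussian manifold, and it is attained only by elliptical families on Euclidean space and by angular Gaussian families on the round sphere and real projective space. Without assuming analyticity, we also classify the translation-invariant $e_1$-autoparallel models on $\mathbb R^n$ with finite second moments. On each of them, the WKL divergence either is given by the Gaussian formula of Datar and Ay or fails to be a function of the endpoints.

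## 1 Introduction

Classical information geometry has an unlimited supply of finite-dimensional models adapted to the KL divergence. Any finite list of sufficiently integrable statistics generates an exponential family, and this family is autoparallel for the exponential connection $e_0$ [1]. In this article we ask how much of that supply remains when the Fisher–Rao metric is replaced by the Otto metric.

We work with Ay's $e_1$-connection [2], the Otto conjugate of the mixture connection. A tangent vector at a density $\rho$ is written as $-\operatorname{div}(\rho\nabla f)$, and parallel transport keeps the potential $f$ fixed. An $e_1$-geodesic $\gamma$ is therefore driven by a single autonomous gradient field. The canonical-divergence construction [3] assigns to it the weighted energy

$$
D(\gamma)=\int_0^1 t\int\|\nabla f\|^2\,d\gamma(t)\,dt. \tag{1}
$$

Datar and Ay [4] showed that quadratic potentials generate every tangent space of the Gaussian manifold on $\mathbb R^n$. They proved that exactly one quadratic potential, up to a constant, carries $\mathcal N(m_0,\Sigma_0)$ to $\mathcal N(m_1,\Sigma_1)$ in unit time. For this connector, (1) equals

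$$
D_{\rm WKL}=\tfrac14\operatorname{Tr}\!\big(\Sigma_0-\Sigma_1+\Sigma_0R^2\log R^2\big)+\tfrac14(m_1-m_0)^\top h(R)(m_1-m_0), \tag{2}
$$

where

$$
R=\Sigma_0^{-1/2}\big(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}\big)^{1/2}\Sigma_0^{-1/2},\qquad h(r)=\frac{r^2\log r^2-r^2+1}{(r-1)^2},\quad h(1)=2.
$$

Can this construction be repeated on a richer model, for example one with skewness or tail parameters, and would it produce a different formula? The $e_1$-connection has torsion [5], so an arbitrary space of potentials need not be tangent to any model. Nagaoka and Fujiwara [6] studied the analogous obstruction for quantum states.

Earlier work supplies examples and a statistical interpretation. Stein, Datar and Ay [7] extended (2) to elliptical families. Nishimori and Matsuda [8] showed that a one-parameter model attains the Wasserstein–Cramér–Rao bound of Li and Zhao [9] exactly when it is an $e_1$-geodesic. García Trillos, Jaffe and Sen [10] characterized attainment with several parameters by a factorization property that defines their *transport families*. These results give criteria for a given model. To our knowledge, the possible size of such a model has not been considered.

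The present article shows that analytic $e_1$-autoparallel models on a complete $n$-dimensional sample space have dimension at most

$$
N(n):=\max\Big\{3n,\ \frac{n(n+3)}2\Big\}.
$$

For $n\ge4$, no such model is larger than the Gaussian manifold, whatever the ground metric. A model of the same size forces the sample space to be Euclidean space, a round sphere, or a real projective space. We then determine all translation-invariant models on $\mathbb R^n$ with finite second moments and show that (2) is the only endpoint formula they can produce. One of the models found along the way also disproves a uniqueness conjecture from [7].

The proofs use the classical passage from a Lie algebra of vector fields to its graded algebra [11], a semisimplicity argument of Kobayashi and Nagano [12], and a third-order equation studied by Tanno [13] and Gallot [14]. For $n=1$, the bound reduces to Lie's bound for algebras of vector fields on the line. In higher dimensions such algebras can be arbitrarily large, and the bound comes from the gradient structure.

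Section 2 introduces the models and their Lie algebras. Section 3 proves the dimension bound and identifies the extremal models. Section 4 treats translation-invariant models and their WKL divergence. Appendix A contains the algebraic estimate behind the bound, and Appendix B a blow-up argument for cubic potentials.

## 2 Autoparallel Models of the Otto Metric: Potentials, Flows, and Lie Algebras

In this section we isolate the property of the Gaussian manifold on which [4] rests and derive its first consequences.

**Notation and conventions.** The sample space $(M,g)$ is a connected complete Riemannian manifold of dimension $n$ without boundary. Its volume measure is $\lambda$. For $\mu=\rho\lambda$ we put $\Delta_\mu f=\rho^{-1}\operatorname{div}(\rho\nabla f)$. In coordinates, the bracket of vector fields is $[X,Y]=DY\,X-DX\,Y$. We write $S_n$ for the symmetric $n\times n$ matrices and $\mathcal Q$ for the polynomials of degree at most two. The local flow of $\nabla f$ is $\varphi_t$, and $\tau(x)\in(0,\infty]$ is the forward lifetime of the trajectory through $x$.

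### 2.1 Models and Their Potential Spaces

A *model* $\mathcal M$ of dimension $d\ge1$ is a family of distinct probability measures $\mu_\theta=\rho_\theta\lambda$ indexed by a connected $d$-dimensional manifold $\Theta$. We require that $\rho$ be smooth and positive on $M\times\Theta$, and that $u\mapsto\partial_u\rho_\theta$ be injective on each $T_\theta\Theta$. The functions $\partial_u\log\rho_\theta$ are the *scores* at $\theta$.

The model is *$e_1$-autoparallel* if there is a space $V\subset C^\infty(M)$ of dimension $d+1$, containing the constants, with the following two properties.

- **(A1)** For every $\theta$, $\ \{\partial_u\rho_\theta:u\in T_\theta\Theta\}=\{-\operatorname{div}(\rho_\theta\nabla f):f\in V\}$.
- **(A2)** For every $f\in V$, the squared Otto norm $\int\|\nabla f\|^2d\mu_\theta$ is locally bounded in $\theta$.

We call $V$ the *potential space*. The model is *analytic* if $(M,g)$, each density $\rho_\theta$, and each $f\in V$ are real-analytic.

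By (A1), every $f\in V$ determines a vector field $Z_f$ on $\Theta$ with $Z_f\rho+\operatorname{div}(\rho\nabla f)=0$. Evaluating this equation at $d$ suitable points of $M$ and applying Cramer's rule shows that $Z_f$ is smooth. Its integral curves are the $e_1$-geodesics of $\mathcal M$ with potential $f$. A *connector* is an $e_1$-geodesic on $[0,1]$.

The following lemma makes potentials unique.

**Lemma 1.** *Let $\mu$ be a probability measure with smooth positive density, and let $f$ be smooth with $\|\nabla f\|\in L^1(\mu)$. If $\langle\nabla f,\nabla\Delta_\mu f\rangle=0$ on $M$, and in particular if $\Delta_\mu f=0$, then $f$ is constant.*

*Proof.* By completeness there are compactly supported Lipschitz functions $0\le\chi_j\uparrow1$ with $\|\nabla\chi_j\|\le1/j$. Put $s=\Delta_\mu f$. Integration by parts and the hypothesis give

$$
\int\chi_j\,s\arctan s\,d\mu=-\int\arctan s\,\langle\nabla\chi_j,\nabla f\rangle\,d\mu\longrightarrow0.
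$$

The integrand on the left is nonnegative, so $s=0$. It follows in the same way that

$$
\int\chi_j\frac{\|\nabla f\|^2}{1+f^2}\,d\mu=-\int\arctan f\,\langle\nabla\chi_j,\nabla f\rangle\,d\mu\longrightarrow0,
$$

and hence $\nabla f=0$. ∎

We have not assumed that the fields $\nabla f$ are complete. Condition (A2) provides a substitute.

**Lemma 2.** *Let $\gamma:[0,t_0]\to\mathcal M$ be an $e_1$-geodesic with potential $f$ in an $e_1$-autoparallel model. Then $\tau>t_0$ almost everywhere, and $\gamma(t)=(\varphi_t)_*\gamma(0)$.*

*Proof.* Let $\rho_t$ be the density of $\gamma(t)$. By the continuity equation, $\rho_t(\varphi_t(x))\operatorname{Jac}\varphi_t(x)$ is constant in $t$ while the trajectory exists. Thus $\varphi_t$ maps the restriction of $\gamma(0)$ to $\{\tau>t\}$ onto a restriction of $\gamma(t)$. Consequently,

$$
\int\!\int_0^{\min\{t_0,\tau(x)\}}\|\nabla f(\varphi_t(x))\|\,dt\,d\gamma(0)(x)\le\int_0^{t_0}\!\!\int\|\nabla f\|\,d\gamma(t)\,dt<\infty .
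$$

On a complete manifold, a trajectory with finite lifetime has infinite length. Hence $\tau>t_0$ almost everywhere. The above restriction of $\gamma(t)$ therefore has mass one and equals $\gamma(t)$. ∎

Call $f$ *explosive* if $\{\tau<t_0\}$ has interior points for every $t_0>0$. By Lemma 2, a potential space contains no explosive function.

### 2.2 Orbit Models

All our examples come from group actions.

**Lemma 3.** *Let a connected Lie group $G$ act smoothly on $M$. Let $V\supsetneq\mathbb R$ be a finite-dimensional space of smooth functions whose gradients are infinitesimal generators of the action. Let $\mu$ be a probability measure with smooth positive density and stabilizer $G_\mu$. Suppose that (A2) holds on the orbit $G\mu$ and that $\dim G/G_\mu\le\dim V-1$.*

*Then $G\mu$ is an $e_1$-autoparallel model with potential space $V$. Every $e_1$-autoparallel model with potential space $V$ that contains $\mu$ is an open subset of $G\mu$.*

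*Proof.* Take $\Theta=G/G_\mu$. The tangent vectors at $\nu=\rho\lambda$ are the functions $-\operatorname{div}(\rho X)$, where $X$ is a generator. Such a function vanishes exactly when the flow of $X$ preserves $\nu$, so $G\mu$ is a model. By Lemma 1, $V/\mathbb R$ injects into each tangent space. The dimension hypothesis then gives (A1).

In any $e_1$-autoparallel model with potential space $V$, the time-one flows of the fields $Z_f$, for small $f\in V/\mathbb R$, define a chart around each member $\nu$. By Lemma 2, this chart is $f\mapsto(\varphi_1)_*\nu$. Hence every $G$-orbit meets the model in an open set. By connectedness the model lies in one orbit, and the charts show that it is open there. ∎

Lemma 3 gives four classes of examples.

**(E1) Elliptical families.** Let $G$ be the orientation-preserving affine group of $\mathbb R^n$, let $V=\mathcal Q$, and let $\mu$ be rotation invariant with finite second moments. Then $d=n(n+3)/2$. The Gaussian manifold is of this type.

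**(E2) Angular Gaussian families** [15]. Let $G=SL_{n+1}(\mathbb R)$ act on the unit sphere $\mathbb S^n$, or on $\mathbb{RP}^n$, by $x\mapsto Px/\|Px\|$. Let $V$ consist of the quadratic forms, and let $\mu$ be uniform. The gradient flow of $\frac12x^\top Ax$ is the action of $e^{tA}$. The orbit consists of the laws of $Y/\|Y\|$ with $Y\sim\mathcal N(0,\Sigma)$, and again $d=n(n+3)/2$.

**(E3) Möbius families.** On the line, the bounded gradient fields $\partial_s$, $\cos s\,\partial_s$, $\sin s\,\partial_s$ span a copy of $\mathfrak{sl}_2(\mathbb R)$. They generate the action of the universal covering group $\widetilde{SL}_2$ that lifts the Möbius action on the circle. Let $G=(\widetilde{SL}_2)^n$ act coordinatewise on $\mathbb R^n$, and put

$$
V=\operatorname{span}\{1,\ x_i,\ \sin x_i,\ \cos x_i:1\le i\le n\}.
$$

Every $\mu$ gives a model of dimension $3n$, which is analytic if the density of $\mu$ is.

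**(E4) Localized families.** Take $d$ nonconstant smooth functions with pairwise disjoint compact supports. Their gradient flows commute, so they define an action of $\mathbb R^d$ and a model of dimension $d$. A dimension bound therefore needs a hypothesis such as analyticity.

### 2.3 The Lie Algebra of a Model

Let $\mathcal M$ be $e_1$-autoparallel, and let $\mathfrak g$ be the Lie algebra of vector fields generated by $\nabla V$. For every $X\in\mathfrak g$ there is a unique vector field $Z_X$ on $\Theta$ such that

$$
Z_X\rho+\operatorname{div}(\rho X)=0. \tag{3}
$$

Indeed, (3) holds for the generators, and the commutator of the operators $Z+\operatorname{div}(\,\cdot\,X)$ and $Z'+\operatorname{div}(\,\cdot\,X')$ is $[Z,Z']+\operatorname{div}(\,\cdot\,[X,X'])$.

The algebra $\mathfrak g$ has a finite-dimensional quotient, obtained by passing to the likelihood ratios. Fix $\theta_0$ and put

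$$
\ell_\theta=\log(\rho_\theta/\rho_{\theta_0}),\qquad q=\max_{x\in M}\dim\operatorname{span}\{d\ell_\theta(x):\theta\in\Theta\}.
$$

Then $1\le q\le n$. Choose $\theta_1,\dots,\theta_q$ such that the functions $y_a=\ell_{\theta_a}$ have independent differentials at some point. Complete them to coordinates $(y,z)$ on a box $U=U'\times U''$, taking analytic coordinates if the model is analytic. By maximality of $q$, every $\ell_\theta$ depends only on $y$ in $U$. The same then holds for every score.

**Lemma 4.** *Every $X\in\mathfrak g$ projects to a vector field $\overline X=\sum_a(Xy_a)\,\partial_a$ on $U'$. The projections form a finite-dimensional Lie algebra $\overline{\mathfrak g}$. If the model is analytic and $f\in V$ satisfies $\overline{\nabla f}=0$, then $f$ is constant.*

*Proof.* Divide (3) by $\rho$ and subtract the resulting equations at $\theta_a$ and $\theta_0$. The term $\operatorname{div}X$ cancels, leaving

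$$
Xy_a=(Z_X\log\rho)|_{\theta_0}-(Z_X\log\rho)|_{\theta_a}.
$$

Thus $Xy_a$ lies in the span of the scores at $\theta_0$ and $\theta_a$. This is a finite-dimensional space of functions of $y$ that does not depend on $X$. Since projection preserves brackets, the first two assertions follow.

The function $-\Delta_{\mu_{\theta_0}}f$ is a score. If $\overline{\nabla f}=0$, then $\langle\nabla f,\nabla\Delta_{\mu_{\theta_0}}f\rangle$ vanishes on $U$, and by analyticity on $M$. Lemma 1 completes the proof. ∎

## 3 The Largest Autoparallel Models

We now bound $\dim V$ through the Taylor expansions of the projected fields and then examine the case of equality.

### 3.1 Leading Terms and the Dimension Bound

Let $\mathfrak a$ be a finite-dimensional space of analytic vector fields on $U'$. For $y\in U'$, let $\mathfrak a^j(y)$ consist of the fields whose derivatives of order less than $j$ vanish at $y$. The degree-$j$ Taylor terms of the fields in $\mathfrak a^j(y)$, for $j\ge0$, span the graded space $\operatorname{gr}_y\mathfrak a$ of *leading terms*. It has the same dimension as $\mathfrak a$, and it is a Lie algebra if $\mathfrak a$ is.

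Call $y$ *regular* if all the dimensions $\dim\mathfrak a^j(\cdot)$ are constant near $y$. These dimensions are upper semicontinuous, and locally only finitely many of them are nonzero. Hence the regular points form a dense open set.

**Lemma 5.** *At a regular point $y$, the space $\operatorname{gr}_y\mathfrak a$ is closed under partial differentiation.*

*Proof.* Let $X\in\mathfrak a^j(y)$ with $j\ge1$, and let $v\in\mathbb R^q$. Near $y$, the spaces $\mathfrak a^j(\cdot)$ are the kernels of a smooth family of linear maps of constant rank. So there is a smooth curve $X_t\in\mathfrak a^j(y+tv)$ with $X_0=X$. Differentiating $\partial^\alpha X_t(y+tv)=0$ at $t=0$ gives

$$
-\partial^\alpha\dot X_0(y)=\partial^\alpha\partial_vX(y),\qquad|\alpha|<j.
$$

Thus $-\dot X_0$ belongs to $\mathfrak a^{j-1}(y)$, and its term of degree $j-1$ is $\partial_v$ of the degree-$j$ term of $X$. ∎

The following estimate is proved in Appendix A.

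**Proposition 6.** *Let $\mathfrak L=\bigoplus_{j\ge0}\mathfrak L^j$ be a finite-dimensional Lie algebra of polynomial vector fields on a $q$-dimensional Euclidean space, graded by degree and containing all constant fields. Let $\mathfrak p$ be the space of gradient fields in $\mathfrak L$. Then*

$$
\dim\mathfrak p\le N(q).
$$

*If $q\ge4$ and equality holds, then $\mathfrak p=\nabla\mathcal Q$, and every field in $\mathfrak L^2$ has the form $\xi\mapsto\langle\phi,\xi\rangle\,\xi$.*

When $q<n$, the projection of a gradient field need not be a gradient field. The next proof shows that, after $n-q$ dimensions are discarded, its leading term is one.

**Theorem 7 (Dimension bound).** *Every analytic $e_1$-autoparallel model on a complete $n$-dimensional Riemannian manifold has dimension*

$$
d\le\max\Big\{3n,\ \frac{n(n+3)}2\Big\}.
$$

*For every $n$, the bound is attained on Euclidean $\mathbb R^n$.*

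*Proof.* Choose $x=(y,z)\in U$ with $y$ regular for $\overline{\mathfrak g}$. By Lemmas 4 and 5, $\operatorname{gr}_y\overline{\mathfrak g}$ and the constant fields span a finite-dimensional graded Lie algebra $\mathfrak L$.

*Step 1: horizontal derivatives.* Call a vector *vertical* if it annihilates $y_1,\dots,y_q$. Let $D_1,\dots,D_q$ be the fields on $U$ that are orthogonal to all vertical vectors and satisfy $D_ay_b=\delta_{ab}$. Put $g_{ab}=\langle D_a,D_b\rangle$. The brackets $[D_a,D_b]$ are vertical, and so is the bracket of $D_a$ with any vertical field.

For $f\in V$ and $v=\overline{\nabla f}$, the horizontal part of $\nabla f$ is $\sum_cv^cD_c$. Hence $D_bf=\sum_cg_{bc}v^c$. Suppose that the leading term of $v$ at $y$ has degree $j\ge1$. Each $D_a$ acts on functions of $y$ as $\partial_a$. Therefore

$$
D_{a_1}\cdots D_{a_k}f=0\quad\text{on the fibre }\{y\}\times U'',\qquad1\le k\le j, \tag{4}
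$$

and

$$
D_{a_1}\cdots D_{a_j}D_bf(x)=\sum_cg_{bc}(x)\,\partial_{a_1}\cdots\partial_{a_j}v^c(y). \tag{5}
$$

*Step 2: symmetry of the leading term.* Let $V_x\subset V$ consist of the functions whose differential at $x$ vanishes on vertical vectors. Its codimension is at most $n-q$.

Let $f\in V_x$ be as in Step 1, and put $Y=[D_{a_j},D_b]$. Commuting $Y$ to the left expresses $D_{a_1}\cdots D_{a_{j-1}}Yf$ as a sum of terms $Y'D_{c_1}\cdots D_{c_k}f$, with $Y'$ vertical and $0\le k\le j-1$. Every such term vanishes at $x$. For $k\ge1$ this follows from (4), and for $k=0$ from the definition of $V_x$.

Thus (5) is symmetric in $a_j$ and $b$. It is also symmetric in $a_1,\dots,a_j$, so it is totally symmetric. This means that the leading term of $v$ is a gradient field for the inner product $g_{ab}(x)$ on $\mathbb R^q$. For $j=0$ the same conclusion is trivial.

*Step 3: counting.* By Lemma 4, the leading terms of the fields $\overline{\nabla f}$, $f\in V_x$, span a space of dimension $\dim V_x-1$. Step 2 and Proposition 6 give

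$$
d\le(n-q)+N(q)\le N(n). \tag{6}
$$

The last inequality is strict for $q<n$, because $N(k+1)-N(k)\ge3$ for every $k$. Examples (E1) and (E3), with Gaussian $\mu$, show that the bound is attained. ∎

**Remark.** The Wasserstein–Cramér–Rao bound is a Cauchy–Schwarz inequality. If an unbiased estimator of the full parameter attains it at every $\theta$, then the components of the estimator and the constants span a space $V$ satisfying (A1); compare [8, 10]. Under our regularity assumptions, Theorem 7 therefore limits to $N(n)$ the number of parameters of an analytic model that admits such an estimator.

### 3.2 Rigidity of the Extremal Models

For $n\ge4$, equality determines the sample space as well as the type of the model.

**Theorem 8 (Extremal models).** *Let $n\ge4$, and let $\mathcal M$ be an analytic $e_1$-autoparallel model of dimension $n(n+3)/2$ on a complete $n$-dimensional Riemannian manifold $M$. Up to an isometry and a constant rescaling of the metric, one of the following holds.*

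1. *$M$ is Euclidean $\mathbb R^n$, and $\mathcal M$ is an open subset of an elliptical family.*
2. *$M$ is the round $\mathbb S^n$ or $\mathbb{RP}^n$, and $\mathcal M$ is an open subset of the angular Gaussian family.*

*Proof.* By (6), $q=n$. Thus $\overline{\mathfrak g}$ is the restriction of $\mathfrak g$ to $U$, and equality holds in Proposition 6 at every regular point $x$. In particular, no nonzero field in $\nabla V$ vanishes to second order at $x$. By a dimension count,

$$
V/\mathbb R\longrightarrow T_xM\oplus\operatorname{Sym}(T_xM),\qquad f\longmapsto\big(\nabla f(x),\nabla^2f(x)\big)
$$

is bijective. We work on a connected open set $U_0$ of regular points.

*Step 1: third derivatives vanish at critical points.* Take normal coordinates $\xi$ at $x\in U_0$. For each $A\in S_n$ there is a unique $f_A\in V$ of the form

$$
f_A=\tfrac12\xi^\top A\xi+c_A(\xi)+O(\|\xi\|^4),
$$

where $c_A$ is a cubic form. Since $g_{ij}=\delta_{ij}+O(\|\xi\|^2)$, we have $\nabla f_A=A\xi+\nabla c_A+O(\|\xi\|^3)$, with the Euclidean gradient on the right. Consequently,

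$$
[\nabla f_I,\nabla f_A]=\nabla c_A-[A\xi,\nabla c_I]+O(\|\xi\|^3).
$$

Leading terms are intrinsically polynomial fields on $T_xM$. Proposition 6 therefore provides a vector $\phi$, depending on $A$, such that

$$
\nabla c_A-[A\xi,\nabla c_I]=\langle\phi,\xi\rangle\,\xi. \tag{7}
$$

Let $C$ and $C'$ be the third derivatives of $c_I$ and $c_A$. In an orthonormal basis with $A=\operatorname{diag}(a_1,\dots,a_n)$, equation (7) reads

$$
C'_{ijk}-(a_i+a_j-a_k)C_{ijk}=\phi_i\delta_{jk}+\phi_j\delta_{ik}.
$$

For $j\ne k$, subtracting the equations with indices $(j,j,k)$ and $(j,k,j)$ gives

$$
2(a_j-a_k)\,C_{jjk}=\phi_k. \tag{8}
$$

Take $A=\operatorname{diag}(1,0,\dots,0)$ and $k=2$. The choice $j=3$ gives $\phi_2=0$, and the choice $j=1$ then gives $C_{112}=0$. The orthonormal basis was arbitrary, so $c_I$ is constant on the unit sphere. Being odd, it vanishes.

Now (8) gives $\phi=0$ for every $A$, and (7) gives $c_A=0$. Hence $\nabla f(x)=0$ implies $\nabla^3f(x)=0$ for all $f\in V$. There is thus a smooth tensor $T$ on $U_0$, bilinear with values in the symmetric endomorphisms, such that

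$$
\nabla_u\nabla^2f=T(\nabla f,u)\qquad(f\in V). \tag{9}
$$

*Step 2: the curvature is constant.* Write $\operatorname{Rm}(w,u)=\nabla^2_{w,u}-\nabla^2_{u,w}$ for the curvature operator. Differentiate (9) for $f=f_A$ at $x$. The Ricci identity gives

$$
T(Aw,u)-T(Au,w)=\operatorname{Rm}(w,u)A-A\operatorname{Rm}(w,u). \tag{10}
$$

Let $A=vv^\top$ with $\|v\|=1$. For $u,w\perp v$, the left side vanishes, and applying the right side to $v$ gives $\operatorname{Rm}(w,u)v=0$.

For each $w$, the symmetric form $(u,v)\mapsto\langle\operatorname{Rm}(w,u)v,w\rangle$ on $w^\perp$ therefore vanishes on orthogonal pairs, so it is a multiple of the metric. All planes through a common line have the same sectional curvature, and hence all planes at $x$ do. By Schur's theorem this curvature is a constant $\kappa$ on $U_0$. By analyticity,

$$
\operatorname{Rm}(w,u)=\kappa\,(wu^\top-uw^\top)\quad\text{on }M.
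$$

*Step 3: the equation for the potentials.* In (10), take $A=vv^\top$, $w=v$ and $u\perp v$. This gives $T(v,u)=-\kappa(uv^\top+vu^\top)$. A bilinear form that vanishes on orthogonal pairs is a multiple of the inner product. Hence there is a symmetric endomorphism $P$ such that, for all $u$ and $v$,

$$
T(v,u)=-\kappa(uv^\top+vu^\top)+\langle u,v\rangle P.
$$

The Ricci identity for $\nabla f$ reads $T(v,u)w-T(v,w)u=\operatorname{Rm}(u,w)v$. For a unit vector $u=v$ and $w\perp v$, it gives $Pw=-2\kappa w$. Thus $P=-2\kappa I$, and every $f\in V$ satisfies the Gallot–Tanno equation

$$
\nabla_u\nabla^2f=-\kappa\big(2\langle\nabla f,u\rangle I+u\,\nabla f^\top+\nabla f\,u^\top\big). \tag{11}
$$

By analyticity, (11) holds on all of $M$.

*Step 4: the sample space.* Rescale so that $\kappa\in\{-1,0,1\}$, and lift $V$ to the universal cover. A solution of (11) is determined by its 2-jet at one point. The solutions on the cover therefore form a space of dimension at most $d+1$, which must be the lift of $V$.

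For $\kappa=0$ this space is $\mathcal Q$. For $\kappa=\pm1$ it consists of the quadratic forms on $\mathbb R^{n+1}$, restricted to the sphere or to one sheet of the hyperboloid. Indeed, these forms span a space of dimension $d+1$, and they satisfy (11) because linear forms satisfy $\nabla^2\ell=-\kappa\ell I$.

These functions separate points, except for antipodal points of the sphere, and they are invariant under deck transformations. Hence $M$ is $\mathbb R^n$, $\mathbb S^n$, $\mathbb{RP}^n$, or hyperbolic space. In the last case $V$ contains $\cosh^2r$, where $r$ is the distance from a point. Its gradient flow is $\dot r=\sinh2r$, so it is explosive. This excludes hyperbolic space.

*Step 5: the measures.* Now $\mathfrak g$ is the algebra of generators of the group $G$ in (E1) or (E2). Fix $\mu=\mu_\theta$. The map $X\mapsto Z_X(\theta)$ is onto $T_\theta\Theta$, and by (3) its kernel is the Lie algebra of $G_\mu$. Therefore

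$$
\dim G_\mu=\dim G-d. \tag{12}
$$

On $\mathbb R^n$, this dimension is $n(n-1)/2$. By (A2), $\mu$ has finite second moments, and $G_\mu$ preserves its mean and its positive-definite covariance. After an affine change of variables, $G_\mu$ is thus a subgroup of $SO(n)$ of full dimension. It equals $SO(n)$, so $\mu$ is elliptical.

On $\mathbb S^n$ and $\mathbb{RP}^n$, the dimension in (12) is $n(n+1)/2$. The group $G_\mu$ is compact, by an argument of Furstenberg [16]. If $P_k\in G_\mu$ and $\|P_k\|\to\infty$, then a subsequence of $P_k/\|P_k\|$ converges to a nonzero singular matrix. Its kernel is $\mu$-null, so $\mu=\lim(P_k)_*\mu$ is concentrated on its range, which is impossible. Hence $G_\mu$ is conjugate to a subgroup of $SO(n+1)$ of full dimension, that is, to $SO(n+1)$ itself. So $\mu$ is angular Gaussian.

In both cases Lemma 3 finishes the proof. ∎

The restriction $n\ge4$ cannot be removed, since for $n\le3$ the Möbius families (E3) are extremal.

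## 4 The Wasserstein KL Divergence on Translation-Invariant Models

In this section $M$ is Euclidean $\mathbb R^n$, and analyticity is not assumed. A model is *translation invariant* if $\mathbb R^n$ acts smoothly on $\Theta$ by translating the measures. In statistical terms, the model contains a location parameter.

### 4.1 Classification

We first describe the models that will occur. Let $\omega_1,\dots,\omega_p$, with $p\ge0$, be pairwise orthogonal nonzero vectors. Let $\mathfrak m\subset S_n$ be a linear subspace such that

$$
[[\mathfrak m,\mathfrak m],\mathfrak m]\subset\mathfrak m,\qquad A\omega_j=0\quad(A\in\mathfrak m,\ 1\le j\le p). \tag{13}
$$

The first condition says that $\mathfrak m$ is a Lie triple system. Put

$$
V=\operatorname{span}\big\{1,\ x_1,\dots,x_n,\ x^\top Ax,\ \cos\omega_j^\top x,\ \sin\omega_j^\top x\ :\ A\in\mathfrak m,\ 1\le j\le p\big\}. \tag{14}
$$

Let $E$ be the orthogonal complement of the $\omega_j$. Let $K\subset H\subset GL(E)$ be the connected groups with Lie algebras $[\mathfrak m,\mathfrak m]$ and $[\mathfrak m,\mathfrak m]\oplus\mathfrak m$. The gradient flows of (14) generate the group

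$$
G=(H\ltimes E)\times(\widetilde{SL}_2)^p,
$$

in which the $j$-th copy of $\widetilde{SL}_2$ acts on the coordinate $\omega_j^\top x$. Note that $\dim G-\dim K=\dim V-1$.

The Lie algebra of $H$ is closed under transposition, and hence reductive. Its center lies in $\mathfrak m$, because central elements are trace-orthogonal to commutators. The Cartan decomposition [17] therefore gives $H=\exp(\mathfrak m)K$, with $H$ closed and $K$ compact. In particular, $K$ is a maximal compact subgroup of $H\ltimes E$. By the Cartan–Iwasawa–Malcev theorem [18], every compact subgroup of $H\ltimes E$ is conjugate to a subgroup of $K$.

**Theorem 9 (Translation-invariant models).** *Let $\mathcal M$ be a translation-invariant $e_1$-autoparallel model on $\mathbb R^n$ whose members have finite second moments. Then its potential space has the form (13)–(14), and $\mathcal M$ is an open subset of the orbit $G\mu_0$ of a $K$-invariant measure $\mu_0$.*

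*Conversely, given (13) and any $K$-invariant probability measure $\mu_0$ with smooth positive density and finite second moments, the orbit $G\mu_0$ is such a model.*

*Proof.* The converse follows from Lemma 3, since $K\subset G_{\mu_0}$ and $G$ contains the translations. We prove the direct statement.

*Step 1: potentials are exponential polynomials.* Let $\mu=\rho\lambda\in\mathcal M$ and $b\in\mathbb R^n$. The function $-\operatorname{div}(\rho b)$ is tangent to the model, so $\Delta_\mu(f-b^\top x)=0$ for some $f\in V$. By Lemma 1, $V$ contains the linear functions.

Similarly, translation by $a$ maps the tangent space at $\mu$ onto the tangent space at the translate $\mu^a$. For $f\in V$ there is thus $\tilde f\in V$ with $\Delta_{\mu^a}(f(\cdot-a)-\tilde f)=0$. By Lemma 1, $V$ is translation invariant.

Being finite-dimensional, $V$ is then invariant under the commuting operators $\partial_i$. Their joint generalized eigenspaces give

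$$
V_{\mathbb C}=\bigoplus_{k\in\Lambda}\mathcal P_k\,e^{k\cdot x}.
$$

Here the dot is the complex bilinear product, and $\Lambda\subset\mathbb C^n$ is finite and closed under conjugation. Each $\mathcal P_k$ is a nonzero space of polynomials closed under differentiation. In particular, $X_k:=e^{k\cdot x}k$ belongs to $\mathfrak g_{\mathbb C}$.

*Step 2: $\mathfrak g$ is finite-dimensional.* Suppose that $q<n$. Then at a point $x$, some vector $w\ne0$ annihilates every $d\ell_\theta(x)$. Letting $\theta$ run through the translates of $\theta_0$ shows that $\partial_w\log\rho_{\theta_0}$ is constant on $\mathbb R^n$. The density then has infinite integral over every line parallel to $w$, which is impossible. So $q=n$. The fields in $\mathfrak g$ are analytic by Step 1, so their restriction to $U$ is injective, and Lemma 4 gives $\dim\mathfrak g<\infty$.

*Step 3: the frequencies.* Suppose that $e^{k\cdot x}a$ and $e^{l\cdot x}b$ belong to $\mathfrak g_{\mathbb C}$, with $k,a,b\ne0$. Bracketing the second field $j$ times with the first gives $e^{(l+jk)\cdot x}b_j$, where

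$$
b_0=b,\qquad b_{j+1}=\big(a\cdot(l+jk)\big)b_j-(k\cdot b_j)\,a.
$$

The exponents are distinct, so some $b_j$ vanishes. If $a$ and $b$ are independent, read the recursion modulo $a$. If they are parallel, it becomes $b_{j+1}=\big(a\cdot(l+(j-1)k)\big)b_j$. We conclude that

$$
a\cdot(l+jk)=0\ \text{ for some integer }j,\ \text{ with }j\ge0\text{ if }a,b\text{ are independent.} \tag{15}
$$

Let $k=\alpha+i\beta\in\Lambda$ with $\alpha,\beta\in\mathbb R^n$ and $\alpha\ne0$. If $\beta=0$, then $e^{\alpha^\top x}\in V$. This function is explosive, because $s=\alpha^\top x$ obeys $\dot s=\|\alpha\|^2e^s$. If $\beta\neq0$, then

$$
[X_k,X_{\bar k}]=-2i\,(k\cdot\bar k)\,e^{2\alpha\cdot x}\beta.
$$

Applied to $e^{2\alpha\cdot x}\beta$ and $X_k$, condition (15) gives $\beta\cdot(k+2j\alpha)=0$. This is impossible, since the imaginary part of the left side is $\|\beta\|^2$. Thus $\Lambda\subset i\mathbb R^n$, and $\Lambda=-\Lambda$.

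Let $i\omega$ and $i\omega'$ be nonzero elements of $\Lambda$, and apply (15) to $X_{i\omega}$ and $X_{\pm i\omega'}$. If $\omega$ and $\omega'$ are independent, then $\pm\omega^\top\omega'\le0$ for both signs, so they are orthogonal. If $\omega'=c\,\omega$, then $c$ is an integer. By symmetry so is $1/c$, and $c=\pm1$. Hence

$$
\Lambda=\{0,\pm i\omega_1,\dots,\pm i\omega_p\}
$$

with pairwise orthogonal $\omega_j$.

*Step 4: the polynomial coefficients.* Let $k\in\Lambda\setminus\{0\}$, and let $Bx$ be a linear field in $\mathfrak g_{\mathbb C}$. Bracketing $X_k$ with $Bx$ a total of $j$ times gives

$$
e^{k\cdot x}\big((k\cdot Bx)^jk+\text{terms of degree less than }j\big).
$$

Since $\mathfrak g$ is finite-dimensional, it follows that

$$
k\cdot Bx\equiv0. \tag{16}
$$

If $\mathcal P_k$ contained a nonconstant polynomial, it would contain a linear form $a\cdot x\ne0$. A direct calculation gives

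$$
\big[e^{-k\cdot x}k,\ \nabla\big((a\cdot x)e^{k\cdot x}\big)\big]=2(k\cdot k)(a\cdot x)\,k+\text{a constant field}.
$$

Since $k\cdot k\ne0$, the linear field $(a\cdot x)k$ would belong to $\mathfrak g_{\mathbb C}$ and violate (16). Therefore $\mathcal P_k=\mathbb C$ for $k\ne0$.

If $V$ contained a polynomial of degree at least three, differentiation would produce one of degree exactly three. Such polynomials are explosive, as shown in Appendix B. So $V$ has the form (14) for some subspace $\mathfrak m\subset S_n$, and (16) gives $A\omega_j=0$ for $A\in\mathfrak m$.

For $A_1,A_2,A_3\in\mathfrak m$, the matrix $B=[[A_1,A_2],A_3]$ is symmetric, and $Bx\in\mathfrak g$. By (3) and (A1), $\Delta_\mu(f-\frac12x^\top Bx)=0$ for some $f\in V$. Lemma 1 gives $B\in\mathfrak m$. This proves (13).

*Step 5: the measures.* An element of $G_\mu$ acts on each coordinate $\omega_j^\top x$ by an increasing map that preserves a fully supported probability measure on the line. Such a map is the identity, so $G_\mu\subset H\ltimes E$. The group $G_\mu$ is closed and preserves the mean and covariance of $\mu$, so it is compact.

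As in (12), $\dim G_\mu=\dim G-d=\dim K$. Since $K$ is connected, $G_\mu$ is conjugate to $K$. Thus $G\mu$ contains a $K$-invariant measure, and Lemma 3 completes the proof. ∎

### 4.2 Connectors and the Endpoint Formula

The number $p$ of frequencies decides whether (1) defines a divergence on the model.

**Theorem 10.** *Let $\mathcal M$ be as in Theorem 9.*

1. *If $p=0$, then two members of $\mathcal M$ are joined by at most one connector in $\mathcal M$, and by exactly one if $\mathcal M$ is the whole orbit. The weighted energy of the connector is given by (2), evaluated at the means and covariances of its endpoints.*
2. *If $p\ge1$, then $\mathcal M$ contains two connectors with the same ordered endpoints and different weighted energies.*

*Proof.* Let $p=0$. Every potential is quadratic, so its flow is affine, and means and covariances evolve as they do for Gaussian measures. A connector in $\mathcal M$ therefore has the same potential as the unique connector between the Gaussian measures with the same first two moments [4]. This proves uniqueness. Since $\|\nabla f\|^2$ is quadratic, the two connectors also have the same weighted energy, which is (2).

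For existence, let $\mu$ and $\nu$ be images of $\mu_0$ under affine maps with linear parts $P_0,P_1\in H$. Put $S_i=P_iP_i^\top$. The group $H$ is closed under transposition, and its positive-definite elements form the set $\exp\mathfrak m$, which is closed under square roots. Hence

$$
S_0^{-1/2}\big(S_0^{1/2}S_1S_0^{1/2}\big)^{1/2}S_0^{-1/2}=e^A\quad\text{for some }A\in\mathfrak m.
$$

From $e^AS_0e^A=S_1$ we obtain $P_1^{-1}e^AP_0\in H\cap O(n)=K$. So $(e^A)_*\mu$ is a translate of $\nu$. The time-one flow of $Ax+b$ is $x\mapsto e^Ax+\big(\int_0^1e^{tA}dt\big)b$. The integral is invertible, so a suitable $b$ gives the endpoint $\nu$.

Now let $p\ge1$. Put $\omega=\omega_1$, $s=\omega^\top x$ and $a=2\pi\omega/\|\omega\|^2$. For $s_0\in\mathbb R$ and $|\varepsilon|<1$, the potential

$$
f_\varepsilon=\frac{2\pi}{\|\omega\|^2\sqrt{1-\varepsilon^2}}\,\big(s+\varepsilon\sin(s-s_0)\big) \tag{17}
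$$

belongs to $V$. Its flow moves points parallel to $\omega$, with

$$
\dot s=\frac{2\pi\,(1+\varepsilon\cos(s-s_0))}{\sqrt{1-\varepsilon^2}}.
$$

Since $\int_0^{2\pi}(1+\varepsilon\cos s)^{-1}ds=2\pi/\sqrt{1-\varepsilon^2}$, the coordinate $s$ advances by exactly $2\pi$ in unit time. Thus $\varphi_1$ is translation by $a$ for every $\varepsilon$.

Let $\gamma_\varepsilon$ be the geodesic with potential $f_\varepsilon$ starting at a fixed $\mu\in\mathcal M$. For $\varepsilon=0$ it exists in $\mathcal M$ on $[0,1]$ by translation invariance. By continuous dependence, it also exists there for small $\varepsilon$. By Lemma 2, all these connectors end at $\mu^a$. The reversed curve $\check\gamma_\varepsilon$ is a connector with potential $-f_\varepsilon$, and

$$
D(\gamma_\varepsilon)+D(\check\gamma_\varepsilon)=\int\big(f_\varepsilon(x+a)-f_\varepsilon(x)\big)\,d\mu(x)=\frac{\|a\|^2}{\sqrt{1-\varepsilon^2}}.
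$$

At least one of the two terms on the left therefore depends on $\varepsilon$. ∎

### 4.3 Relation to the Ambient Definition

Stein, Datar and Ay define the WKL divergence as the infimum of (1) over all connectors in the density manifold. In [7, Section 4.1] they conjecture that the quadratic connector between two members of an elliptical family is the only one. The potentials (17) disprove this for distinct translates, since every $a\ne0$ arises from some $\omega$. The underlying fact, that a translation of the line embeds in many autonomous flows, is classical; see [19] for autonomous flows in transport problems.

The value of the infimum changes as well. Uniformly in $x$ and $t\in[0,1]$,

$$
\|\nabla f_\varepsilon(\varphi_t(x))\|^2=\|a\|^2\big(1+2\varepsilon\cos(\omega^\top x+2\pi t-s_0)\big)+O(\varepsilon^2).
$$

Integrating against $t\,dt\,d\mu$ gives

$$
D(\gamma_\varepsilon)=\|a\|^2\Big(\frac12+\frac\varepsilon\pi\int\sin(\omega^\top x-s_0)\,d\mu\Big)+O(\varepsilon^2).
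$$

The characteristic function of a Gaussian measure has no zeros. For Gaussian $\mu$, suitable $s_0$ and $\varepsilon$ therefore make $D(\gamma_\varepsilon)$ strictly smaller than the value $\frac12\|a\|^2$ given by (2). This is consistent with [4], where connectors remain in the Gaussian manifold.

## 5 Conclusion

Analytic $e_1$-autoparallel models on a complete $n$-dimensional sample space have dimension at most $\max\{3n,n(n+3)/2\}$. For $n\ge4$ the Gaussian manifold attains this bound, and the only extremal models are open subsets of elliptical and angular Gaussian families. For $n\le3$ the Möbius families attain it; we have not classified all extremal models in those dimensions.

On $\mathbb R^n$, a location parameter and finite second moments force the potentials to be quadratic, apart from trigonometric terms in mutually orthogonal directions. When such terms are present, the weighted energy depends on the connector. When they are absent, it is given by the Gaussian formula (2). No other WKL formula arises from a finite-dimensional model of this kind.

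## Appendix A: Gradient Fields in Graded Lie Algebras

We prove Proposition 6 by induction on $q$. Denote the Euclidean space by $E$. The space $\mathfrak p=\bigoplus_j\mathfrak p^j$ is graded. It is closed under partial differentiation, because $\partial_vX=[v,X]$ for a constant field $v$.

Identify $\mathfrak p^1$ with a space $\mathfrak m$ of symmetric matrices. For $X\in\mathfrak p^j$ with $j\geq1$, the Jacobian $DX(v)$ is the matrix of the linear field $\partial_v^{\,j-1}X/(j-1)!$. Hence all Jacobians of fields in $\mathfrak p$ lie in $\mathfrak m$.

### A.1 The Reducible Case

Suppose that $\mathfrak m$ has a nontrivial invariant subspace. Its orthogonal complement is also invariant, so $E=E_1\oplus E_2$ with $0<q_i=\dim E_i<q$. Every $X\in\mathfrak p$ has block-diagonal Jacobian. It therefore splits as $X_1(\xi_1)+X_2(\xi_2)$, where $X_i$ is a gradient field on $E_i$.

The split fields in $\mathfrak L$ form a graded subalgebra, and its projection to each $E_i$ satisfies the hypotheses of the proposition. By induction,

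$$
\dim\mathfrak p\le N(q_1)+N(q_2)\le N(q).
$$

The last inequality holds because $N(k)/k=\max\{3,(k+3)/2\}$ is nondecreasing. It is strict for $q\ge4$.

### A.2 The Irreducible Case

Suppose now that $\mathfrak m$ acts irreducibly on $E$. This includes the case $q=1$.

*Step 1: the degree is at most two.* If $\mathfrak L^2=0$, differentiation gives $\mathfrak L^j=0$ for all $j\ge2$. If $\mathfrak L^2\ne0$, we show that $\mathfrak L$ is semisimple, following [12].

A nonzero abelian ideal is closed under differentiation, so it contains a nonzero constant field. Its constant fields form an $\mathfrak m$-invariant subspace, so it contains all of $\mathfrak L^0$. A field that commutes with every constant field is constant, so the ideal equals $\mathfrak L^0$. But $[\mathfrak L^0,\mathfrak L^2]$ contains a nonzero linear field, and hence $\mathfrak L^0$ is not an ideal.

The Killing form $\mathcal B$ of $\mathfrak L$ is therefore nondegenerate. For $X\in\mathfrak L^i$ and $Y\in\mathfrak L^j$, the map $\operatorname{ad}X\operatorname{ad}Y$ shifts degrees by $i+j-2$. So $\mathcal B(X,Y)=0$ unless $i+j=2$, and $\mathcal B$ puts $\mathfrak L^2$ in duality with $\mathfrak L^0$. In both cases,

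$$
\mathfrak L^j=0\quad(j\ge3),\qquad\dim\mathfrak L^2\le q. \tag{18}
$$

*Step 2: a cubic potential forces $\dim\mathfrak m\le q$.* Suppose that $0\ne X=\nabla c\in\mathfrak p^2$, and let $C$ be the third derivative of $c$. For $v\in E$, the linear field $L_v=[v,X]$ has the matrix $C(v,\cdot,\cdot)\in\mathfrak m$. Put

$$
\mathfrak l=\{L_v:v\in E\},\qquad F=\sum_v\operatorname{range}L_v\ne0,\qquad\mathfrak m_0=\{A\in\mathfrak m:\mathcal B(A,\mathfrak l)=0\}.
$$

For $A\in\mathfrak m_0$, invariance of the Killing form gives

$$
\mathcal B(v,[X,A])=\mathcal B(A,[v,X])=0\qquad(v\in E).
$$

By the duality in Step 1, $[X,A]=0$. In an orthonormal basis with $A=\operatorname{diag}(a_1,\dots,a_q)$, this means

$$
(a_i+a_j-a_k)\,C_{ijk}=0\qquad\text{for all }i,j,k.
$$

Because $X$ is a gradient, $C$ is totally symmetric. Adding the same equation with $j$ and $k$ interchanged therefore gives $a_iC_{ijk}=0$. Thus $AL_v=0$ for all $v$, and $A$ vanishes on $F$.

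A matrix in $\mathfrak m_0\cap\mathfrak l$ is symmetric with square zero, so $\mathfrak m_0\cap\mathfrak l=0$. The codimension of $\mathfrak m_0$ in $\mathfrak m$ is at most $\dim\mathfrak l$, and hence $\mathfrak m=\mathfrak m_0\oplus\mathfrak l$. Both summands preserve $F$. By irreducibility $F=E$, so $\mathfrak m_0=0$ and $\dim\mathfrak m=\dim\mathfrak l\le q$.

*Step 3: the bound and the case of equality.* If $\mathfrak p^2\ne0$, then Step 2 and (18) give $\dim\mathfrak p\le q+q+q$. If $\mathfrak p^2=0$, then $\mathfrak p\subset\nabla\mathcal Q$ and $\dim\mathfrak p\le q(q+3)/2$. This proves the bound.

Let $q\ge4$ and $\dim\mathfrak p=N(q)>3q$. Then $\mathfrak m$ is irreducible and $\mathfrak p^2=0$, so $\mathfrak p=\nabla\mathcal Q$. The symmetric matrices generate $\mathfrak{gl}(E)$, and therefore $\mathfrak L^2$ is a $\mathfrak{gl}(E)$-submodule of the quadratic vector fields.

The latter module is the sum of two irreducible submodules. One consists of the fields $\langle\phi,\xi\rangle\xi$ and has dimension $q$. The other consists of the divergence-free fields and has dimension $q(q-1)(q+2)/2>q$. By (18), $\mathfrak L^2$ is contained in the first. ∎

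## Appendix B: Gradient Flows of Cubic Potentials

We show that every real polynomial $f$ of degree three on $\mathbb R^n$ is explosive. Put $r=\|x\|$. By Euler's identity, there is $c>0$ with $|x^\top\nabla f-3f|\le cr^2$ for $r\ge1$. Along the gradient flow in this region,

$$
|\dot r-3f/r|\le cr,\qquad\dot f=\|\nabla f\|^2\ge\dot r^2.
$$

Let $w=f/r^3-c/r$. The first inequality gives $\dot r\ge3wr^2$. Wherever $\dot r\ge0$, the two inequalities together give

$$
\dot w=r^{-3}\Big(\dot f-\frac{3f\dot r}{r}+cr\dot r\Big)\ge r^{-3}\,\dot r\Big(\dot r-\frac{3f}r+cr\Big)\ge0.
$$

Choose $\delta>0$ smaller than the maximum of the cubic part of $f$ on the unit sphere. For every $r_0\ge1$, the set $\{r>r_0,\ w>\delta\}$ is open and nonempty, and the preceding inequalities make it forward invariant. On this set $\dot r\ge3\delta r^2$, so $\tau\le1/(3\delta r_0)$. Since $r_0$ is arbitrary, $f$ is explosive. ∎

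## References

1. S. Amari, H. Nagaoka, *Methods of Information Geometry*, American Mathematical Society, 2000.
2. N. Ay, Information geometry of the Otto metric, *Information Geometry* (2024).
3. N. Ay, S. Amari, A novel approach to canonical divergences within information geometry, *Entropy* 17 (2015).
4. A. Datar, N. Ay, Information geometry for Wasserstein KL divergence of Gaussian measures on $\mathbb R^n$, arXiv:2503.24022.
5. N. Ay, L. Schwachhöfer, Torsion of $\alpha$-connections on the density manifold (2026).
6. H. Nagaoka, A. Fujiwara, Autoparallelity of quantum statistical manifolds in light of quantum estimation theory, preprint (2023).
7. V. Stein, A. Datar, N. Ay, Well-posed KL-regularized control via Wasserstein and Kalman–Wasserstein KL divergences, arXiv:2602.02250.
8. H. Nishimori, T. Matsuda, On the attainment of the Wasserstein–Cramer–Rao lower bound, arXiv:2506.12732.
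9. W. Li, J. Zhao, Wasserstein information matrix, *Information Geometry* 6 (2023).
10. N. García Trillos, A. Q. Jaffe, B. Sen, Wasserstein–Cramér–Rao theory of unbiased estimation, arXiv:2511.07414.
11. V. Guillemin, S. Sternberg, An algebraic model of transitive differential geometry, *Bull. Amer. Math. Soc.* 70 (1964).
12. S. Kobayashi, T. Nagano, On filtered Lie algebras and geometric structures I, *J. Math. Mech.* 13 (1964).
13. S. Tanno, Some differential equations on Riemannian manifolds, *J. Math. Soc. Japan* 30 (1978).
14. S. Gallot, Équations différentielles caractéristiques de la sphère, *Ann. Sci. École Norm. Sup.* 12 (1979).
15. D. E. Tyler, Statistical analysis for the angular central Gaussian distribution on the sphere, *Biometrika* 74 (1987).
16. H. Furstenberg, A note on Borel's density theorem, *Proc. Amer. Math. Soc.* 55 (1976).
17. S. Helgason, *Differential Geometry, Lie Groups, and Symmetric Spaces*, Academic Press, 1978, Chapter VI.
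18. K. Iwasawa, On some types of topological groups, *Ann. of Math.* 50 (1949).
19. N. De Nitti, X. Fernández-Real, Optimal transport of measures via autonomous vector fields, preprint (2024).
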